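# A Square-Root Law for Weighted Kaczmarz Sampling under a Hidden Null Space Property

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weighted sparse Kaczmarz methods solve $Ax=b$, $A\in\mathbb R^{m\times n}$, by favouring rows with large residuals. We ask how much such weighting can gain. Assume that after an *unknown* reweighting of its rows, $A$ has columns of norm at most one and the robust null space property of order $s$ with fixed constants. Let $\mu^2$ bound the sum of the squared maximum norms of the reweighted rows. We give a restarted entropic Kaczmarz method that reads one row and one column per iteration. Given these parameters, normalized rows and a bound on the norm of an $s$-sparse solution, it halves its error bound with high probability every $\tilde O(s+\mu\sqrt s)$ iterations. Sampling that ignores $b$ needs $\Omega(s\mu^2)$ iterations in the worst case. The method is stable for approximately sparse vectors, and in the worst case no stable algorithm reads fewer rows and columns, up to logarithms. Noise with a known bound is also covered. Consequently, semi-random sparse recovery takes nearly linear time under our assumption alone, without bounded entries or restricted isometry.

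## 1 Introduction

Consider a linear system
$$Ax=b \tag{1}$$
with a sparse solution $\hat x$, where $A\in\mathbb R^{m\times n}$ has nonzero rows $a_1^T,\dots,a_m^T$. The method of Kaczmarz (1937) corrects one equation at a time, and Strohmer and Vershynin (2009) proved a linear rate when the equation is drawn at random. The randomized sparse Kaczmarz method (RaSK) starts from $x_0^*=0$ and iterates
$$x_{k+1}^*=x_k^*-t_ka_{i_k},\qquad x_{k+1}=S_\lambda(x_{k+1}^*), \tag{2}$$
where $S_\lambda$ is soft shrinkage and $i_k$ has a fixed distribution. It converges linearly in expectation to the minimizer of $\lambda\|x\|_1+\frac12\|x\|_2^2$ subject to (1) (Lorenz et al., 2014; Schöpfer and Lorenz, 2019).

Following Jiang et al. (2020) and Steinerberger (2021), Zhang et al. (2022) draw row $i$ with probability proportional to $|\langle a_i,x_k\rangle-b_i|^p$. For rows of unit length, their weighted method (WRaSK) contracts the expected Bregman distance by the factor
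$$1-\frac12\,\tilde\sigma_{\min}^2(A)\,\frac{|\hat x|_{\min}}{|\hat x|_{\min}+2\lambda}\,\inf_{Az\ne0}\frac{\|Az\|_{p+2}^{p+2}}{\|Az\|_p^p\|Az\|_2^2}. \tag{3}$$
Here $\tilde\sigma_{\min}(A)$ is the least nonzero singular value of any column submatrix, and $|\hat x|_{\min}$ is the least nonzero magnitude in $\hat x$.

The infimum in (3) is at least $1/m$, the value for RaSK. However, it equals $1/m$ whenever $A$ has full row rank, so (3) shows no gain for typical underdetermined systems. Each iteration also needs all $m$ residuals. Related analyses of adaptive sketching, averaging and momentum (Yuan et al., 2022; Tondji and Lorenz, 2023; Zhang et al., 2026) use error bounds of the same kind. Two questions remain. How many iterations can residual weights save? Can the saving be obtained without computing the residuals?

We answer both for systems whose rows may be of very unequal quality. We assume only that *some* row weighting gives $A$ the robust null space property of order $s$, the standard condition for stable recovery by basis pursuit. The weighting is unknown, and rows of weight zero are arbitrary. Its coherence $\mu^2$, defined in Section 2, can always be taken at most $\min\{m,n\}$. For fixed null space constants we prove the following, where $\tilde O$ hides logarithmic factors.

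- A self-normalized weighted Kaczmarz method (SWK) halves its error bound every
$$\tilde O\big(s+\sqrt{s\mu^2}\big) \tag{4}$$
iterations, down to a level set by the noise and by the distance of $\hat x$ from $s$-sparse vectors (Theorems 1 and 2). Each iteration reads one row and one column. The method needs normalized rows and bounds on the parameters, on $\|\hat x\|_1$ and on the noise.
- Every sampling scheme that ignores $b$ needs $\Omega(s\mu^2)$ iterations in the worst case, even if it knows the weighting (Proposition 1).
- Every algorithm that is stable for approximately sparse vectors, and is not told the weighting, needs the number (4) of row and column reads in the worst case, up to logarithms (Theorem 4).

SWK keeps the row update in (2), but uses an entropic mirror map, a shrinkage term and restarts. Our upper bounds are therefore not bounds for WRaSK itself.

The closest earlier result is that of Kelner et al. (2023) on semi-random sparse recovery. There, $A$ contains an unknown set of rows that have bounded entries and satisfy the restricted isometry property (RIP), or a weighted variant of it. They recover sparse vectors in nearly linear time, and in sublinear time in some regimes. Bounded entries correspond to $\mu=\tilde O(1)$. We obtain nearly linear time for every $\mu$, replace the RIP by the null space property, and allow approximately sparse vectors.

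Sublinear methods for bilinear problems (Grigoriadis and Khachiyan, 1995; Clarkson et al., 2012; Juditsky et al., 2013; Carmon et al., 2020) control the residual in a norm fixed in advance, whereas our norm is unknown. Using the maximum norm in its place gives $\tilde O(s\mu^2)$ iterations, which can amount to $s$ passes over $A$. Our main estimate, Lemma 2, holds in all admissible weighted norms at once.

Several ingredients are borrowed. Coupled sampling of rows and columns is due to Grigoriadis and Khachiyan (1995), and the product potential follows Koufogiannakis and Young (2014). Multiplicative weights with second-order bounds and several learning rates come from Cesa-Bianchi et al. (2007) and Koolen and van Erven (2015). For restarted mirror descent under $\ell_1$ sharpness, see Ding and Wang (2023).

Section 2 collects the tools, and Section 3 presents SWK and its convergence. Section 4 discusses cost and other sampling rules. Section 5 gives the lower bound for all algorithms, and Section 6 concludes. The proofs are in the appendices.

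## 2 Preliminaries

### 2.1 Row weights and the null space property

Let $1\le s\le n$. The operator $H_s$ keeps $s$ entries of largest magnitude and sets the rest to zero. We write $\sigma_s(x)=\|x-H_sx\|_1$. For $w\in[0,\infty)^m$, let $\|r\|_w=(\sum_iw_ir_i^2)^{1/2}$.

**Definition 1.** A vector $w\in[0,\infty)^m$ is *$\mu$-admissible* if
$$\sum_iw_ia_{ij}^2\le1\quad\text{for all }j,\qquad \sum_iw_i\|a_i\|_\infty^2\le\mu^2 .$$

The first condition gives $\|Av\|_w\le\|v\|_1$. It also implies the second with $\mu^2=\min\{|\operatorname{supp}w|,n\}$, because each term is at most one and their sum is at most $\sum_{i,j}w_ia_{ij}^2$. This sum is the coherence familiar from variable density sampling (Krahmer and Ward, 2014).

**Definition 2.** Let $0\le\rho<1$ and $\tau,\mu\ge1$. The matrix $A$ has the *hidden null space property* $\mathrm{HNSP}(s,\rho,\tau,\mu)$ if some $\mu$-admissible $w$ satisfies
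$$\|v_S\|_1\le\rho\|v_{S^c}\|_1+\tau\sqrt s\,\|Av\|_w\qquad\text{for all }v\in\mathbb R^n,\ |S|\le s. \tag{5}$$

This property is preserved when rows are rescaled and when arbitrary rows are appended.

**Example 1.** Suppose that $m_0$ unknown rows of $A$ form a matrix $G$ with $\frac12\|v\|_2^2\le\|Gv\|_2^2/m_0\le\frac32\|v\|_2^2$ for all $2s$-sparse $v$. Give these rows weight $2/(3m_0)$ and all others weight zero. Theorem 6.13 of Foucart and Rauhut (2013) gives absolute constants $\rho<1$ and $\tau$ with
$$\|v_S\|_2\le\frac{\rho}{\sqrt s}\|v_{S^c}\|_1+\tau\|Av\|_w\qquad\text{for all }v\in\mathbb R^n,\ |S|\le s. \tag{6}$$
This implies (5). The weights are $\mu$-admissible for every $\mu\ge\min\{\max_{i,j}|G_{ij}|,\sqrt{m_0}\}$.

Throughout, we put
$$\alpha=\frac{1+\rho}{1-\rho},\qquad \kappa=\frac{2\tau\sqrt s}{1-\rho},\qquad\text{so that }1\le\alpha\le\kappa .$$

**Lemma 1** (Foucart and Rauhut, 2013, Theorem 4.20). *If (5) holds, then for all $x,\hat x\in\mathbb R^n$,*
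$$\|x-\hat x\|_1\le\alpha\big(\|x\|_1-\|\hat x\|_1+2\sigma_s(\hat x)\big)+\kappa\|A(x-\hat x)\|_w .$$

### 2.2 The entropic Bregman distance

Let $\Omega=\{\pm e_1,\dots,\pm e_n\}$, and define
$$\varphi(x^*)=\log\sum_{\omega\in\Omega}e^{\langle x^*,\omega\rangle},\qquad \pi_{x^*}(\omega)=e^{\langle x^*,\omega\rangle-\varphi(x^*)} .$$
Then $\pi_{x^*}$ is a probability distribution on $\Omega$. Its mean $\nabla\varphi(x^*)$ lies in the unit $\ell_1$ ball.

For a target $\hat d$ in this ball, let $D(x^*)=\varphi(x^*)-\langle x^*,\hat d\rangle$. Up to an additive constant, this is the Bregman distance between $\nabla\varphi(x^*)$ and $\hat d$ for the conjugate of $\varphi$. We have $D(0)=\log 2n$, and $D\ge0$ because $\varphi(x^*)\ge\|x^*\|_\infty$. Directly from the definitions,
$$e^{D(x^*-y)-D(x^*)}=\mathbb E_{\omega\sim\pi_{x^*}}\,e^{-\langle y,\omega-\hat d\rangle}\qquad(y\in\mathbb R^n). \tag{7}$$

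### 2.3 The noise model

The data are $b^\delta=A\hat x+\xi$, where $\xi$ lies in a known compact set $\mathcal N$. We assume that $\mathcal N$ is *solid*: if $u\in\mathcal N$ and $|u'_i|\le|u_i|$ for all $i$, then $u'\in\mathcal N$. The noiseless case is $\mathcal N=\{0\}$. The noise level seen by $w$ is
$$\nu_w=\max_{u\in\mathcal N}\|u\|_w .$$

## 3 Self-normalized weighted Kaczmarz method

We rescale the equations, together with $\mathcal N$ and $w$, so that $\|a_i\|_\infty=1$ for all $i$. Admissibility then gives $\sum_iw_i\le\mu^2$.

### 3.1 The sampling rule

The method runs in epochs of $T$ iterations. An epoch searches an $\ell_1$ ball with centre $c$ and radius $R$. Its iterates are $x_k=c+Rd_k$, where $d_k=\nabla\varphi(x_k^*)$. Let $h$ be the vector $(b^\delta-Ac)/R$ with its entries clipped to $[-1,1]$.

We do not compute the scaled residual $\tilde r_k=Ad_k-h$. Instead we draw $\omega_k\sim\pi_{x_k^*}$ and read one column to obtain the unbiased estimate
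$$r_k=A\omega_k-h\in[-2,2]^m .$$

The row and the step size are sampled together, from the set
$$\mathcal I=\big(\{1,\dots,m\}\times\Theta\big)\cup\{(1,0)\},\qquad \Theta=\{\pm2^{-4-j}:0\le j\le\lceil\log_4T\rceil\}.$$
The pair $(1,0)$ makes no row correction. Each pair has a weight, which starts at $q_0(i,t)=1$ and is updated by
$$q_{k+1}(i,t)=q_k(i,t)\big(1+G_k(i,t)\big),\qquad G_k(i,t)=t\,r_{k,i}-3t^2r_{k,i}^2-2|t|\,u_{k,i}. \tag{8}$$
The vector $u_k$ discounts residuals that noise could explain. It is chosen before $\omega_k$ is drawn:
$$u_k\in\arg\max\Big\{\sum_{(i,t)\in\mathcal I}q_k(i,t)\,|t|\,u_i:\ u\in[0,2]^m,\ Ru\in\mathcal N\Big\}. \tag{9}$$
Without noise, $u_k=0$. Since $|t|\le1/16$, we always have $G_k\ge-\frac18-\frac3{64}-\frac14>-\frac12$, so the weights stay positive.

Informally, $\log q_k(i,t)$ is $t$ times the accumulated residual of row $i$, minus a multiple of $t^2$ times its accumulated square. A row is therefore favoured when its residual is large compared with its own fluctuations.

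### 3.2 The SWK method

For a failure probability $\gamma\in(0,1)$ per epoch, set
$$L=\log\frac{4n|\mathcal I|}{\gamma},\qquad \eta=\frac{32\alpha L}{T},\qquad R_l=2^{-l}R_0 .$$

**Algorithm 1 (SWK).** *Input:* $A$, $b^\delta$, $\mathcal N$, $s$, $\alpha$, $R_0$, $\gamma$, $T$ and the number of epochs $N$.

Set $c_0=0$. For $l=0,\dots,N-1$:

1. Set $c=c_l$, $R=R_l$, $x_0^*=0$ and $q_0\equiv1$, and compute $h$.
2. For $k=0,\dots,T-1$:
   - compute $x_k=c+R\,\nabla\varphi(x_k^*)$, and $u_k$ from (9);
   - draw $(i_k,t_k)\in\mathcal I$ with probability proportional to $q_k$;
   - independently draw $\omega_k\sim\pi_{x_k^*}$;
   - set $x_{k+1}^*=x_k^*-t_ka_{i_k}-\eta\operatorname{sign}(x_k)$;
   - update the weights by (8).
3. Set $\bar x_l=\frac1T\sum_{k<T}x_k$ and $c_{l+1}=H_s\bar x_l$.

*Output:* $c_N$.

The algorithm does not use $w$.

### 3.3 Convergence analysis of SWK

The following lemma needs no null space assumption.

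**Lemma 2.** *Let $T\ge2^{14}\alpha^2L$ and $\beta=67\alpha L/T$. Suppose that epoch $l$ starts with $\|c_l-\hat x\|_1\le R_l$. Then, with conditional probability at least $1-\gamma$,*
$$\|\bar x_l\|_1\le\|\hat x\|_1+\frac{R_l}{16\alpha}, \tag{10}$$
*and, simultaneously for all $\mu$ and all $\mu$-admissible $w$,*
$$\|A(\bar x_l-\hat x)\|_w\le R_l\big(20\sqrt\beta+32\mu\beta\big)+6\nu_w . \tag{11}$$

The coherence $\mu$ multiplies $\beta$ rather than $\sqrt\beta$, which is the source of the square root in (4). The proof is in Appendix A.

We now choose the epoch length so that
$$T\ge2^{25}\alpha\kappa(\kappa+\mu)L. \tag{12}$$
The constant is not optimized. Since $L$ depends on $T$ only through $\log\log T$, for fixed $\rho,\tau$ and $\mu^2\le\min\{m,n\}$ it suffices to take
$$T=O\big((s+\mu\sqrt s)\log(2mn/\gamma)\big).$$

**Theorem 1 (Noiseless case).** *Let $A$ have $\mathrm{HNSP}(s,\rho,\tau,\mu)$, and let $b=A\hat x$ with $\hat x$ $s$-sparse and $\|\hat x\|_1\le R_0$. Run Algorithm 1 with $\mathcal N=\{0\}$ and (12). With probability at least $1-N\gamma$,*
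$$\|c_l-\hat x\|_1\le2^{-l}R_0\qquad(0\le l\le N).$$

**Remark 1.** The rate involves neither $\tilde\sigma_{\min}(A)$ nor $|\hat x|_{\min}$. Appending arbitrary equations satisfied by $\hat x$ affects the iteration bound only through $\log m$.

**Theorem 2 (Noisy case).** *Let $A$ have $\mathrm{HNSP}(s,\rho,\tau,\mu)$ with weights $w$. Let $\hat x$ be any vector with $\|\hat x\|_1\le R_0$ and $b^\delta-A\hat x\in\mathcal N$. Assume (12), and put*
$$\mathcal E=5\alpha\,\sigma_s(\hat x)+12\kappa\,\nu_w .$$
*With probability at least $1-N\gamma$, both of the following hold.*

*(a) For $0\le l\le N$, we have $\|c_l-\hat x\|_1\le\max\{2^{-l}R_0,\,10\mathcal E\}$.*

*(b) If $w$ also satisfies (6), then $\|\bar x_l-\hat x\|_2\le R_l/\sqrt s$ for every $l<N$ with $R_l\ge2\mathcal E$.*

Both theorems are proved in Appendix B.

**Remark 2.** For fixed $\rho$ and $\tau$, the limiting error is $O(\sigma_s(\hat x)+\sqrt s\,\nu_w)$. This is the order of the usual guarantee for basis pursuit when $w$ is known. In Example 1, suppose that $\|\xi\|_{p+2}\le\delta$ before normalization, as in Zhang et al. (2022). Hölder's inequality then gives $\nu_w\le\delta\,m_0^{-1/(p+2)}$, however many other rows there are.

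## 4 Some remarks about SWK

### 4.1 Time complexity

We count arithmetic operations, elementary functions and uniform random draws at unit cost. Apart from (9), an iteration costs $O(n+m\log T)$. Each epoch reads at most $s$ further columns to compute $Ac_l$.

Problem (9) is explicit when $\mathcal N$ is a box. For a ball $\{u:\sum_i|\lambda_iu_i|^{p+2}\le\delta^{p+2}\}$ with $\lambda_i>0$ and $p\ge0$, let $y_i$ be the coefficient of $u_i$ in (9). The solution is
$$u_i=\min\big\{2,\ \theta\,(y_i/\lambda_i^{p+2})^{1/(p+1)}\big\},$$
with $\theta\in[0,\infty]$ as large as feasibility allows. Sorting finds $\theta$ in $O(m\log m)$ operations.

Condition (5) makes any $s$ columns independent, so $s\le\min\{m,n\}$. We may also take $\mu^2\le\min\{m,n\}$. This gives the following bound.

**Corollary 1.** *In Theorem 2, fix $\rho$ and $\tau$, take $\mu^2\le\min\{m,n\}$, and let $\mathcal N$ be $\{0\}$, a box or a ball as above. After one pass over $A$ to normalize the rows, each epoch can be run in*
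$$\tilde O\big((s+\mu\sqrt s)(m+n)\big)\le\tilde O\Big(mn\sqrt{s/\min\{m,n\}}\Big)\le\tilde O(mn)$$
*operations.*

### 4.2 The power rule with $p=2$

Suppose that $w$ is known and all residuals are computed. Then the sampling rule of WRaSK with $p=2$, applied to the reweighted rows, gives the same iteration count. Let
$$V_{k,i}=\mathbb E_{\omega\sim\pi_{x_k^*}}\big(\langle a_i,\omega\rangle-h_i\big)^2 .$$
In Algorithm 1, replace the choice of $(i_k,t_k)$ by
$$\mathbb P(i_k=i)=\frac{w_i\tilde r_{k,i}^2}{\|\tilde r_k\|_w^2},\qquad t_k=\frac{\tilde r_{k,i_k}}{6V_{k,i_k}+16|\tilde r_{k,i_k}|}, \tag{13}$$
and take $t_k=0$ if $\|\tilde r_k\|_w=0$.

**Theorem 3.** *If $w$ is a $\mu$-admissible vector satisfying (5), then Theorem 1 remains true with the rule (13).*

### 4.3 Limits of the existing methods

Part (a) below is a form of the classical coherence barrier; compare Candès and Plan (2011). Part (b) applies to WRaSK with every $p$, with exact or inexact steps.

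**Proposition 1.** *(a) Let $s$ be a power of two and $\mu^2$ a positive integer. Some matrix with $\mathrm{HNSP}(s,0,1,\mu)$ has the following property. Suppose a method selects $Q$ indices independently of $b$ and uses only those entries of $b$. If it achieves $\|x-\hat x\|_1<\|\hat x\|_1$ with probability at least $2/3$ for every nonzero $s$-sparse $\hat x$, then $Q\ge s\mu^2/3$.*

*(b) Let $\mu/\sqrt s\ge2$ be an integer. There are an orthogonal matrix with $\mathrm{HNSP}(s,0,1,\mu)$ and a nonzero $s$-sparse $\hat x$ such that the iteration (2) needs $k\ge\mu\sqrt s/4$ steps to reach $\|x_k-\hat x\|_1\le\|\hat x\|_1/4$. This holds for every $\lambda\ge0$ and all choices of rows and step sizes.*

Theorem 3 and Proposition 1 are proved in Appendix C.

## 5 Optimality of SWK

We now allow any randomized algorithm, with unlimited computation. It receives the parameters, $b=A\hat x$, $\|\hat x\|_1$, and the Euclidean norms of all rows and columns of $A$. It does not receive $w$. It then adaptively reads at most $Q$ rows or columns.

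**Theorem 4.** *There are absolute constants $c,C,s_0>0$ such that the following holds for $s\ge s_0$, $\mu\ge1$ and $K\ge1$. Suppose that the algorithm returns, with probability at least $2/3$, a vector $x$ with*
$$\|x-\hat x\|_1\le\tfrac1{16}\|\hat x\|_1+K\sigma_s(\hat x), \tag{14}$$
*for every $\hat x$ and every $A$ with $\|a_i\|_\infty=1$, $m,n\le C(s+\mu^3)$ and $\mathrm{HNSP}(s,0,4,\mu)$. Then*
$$Q\ge c\,\frac{s+\mu\sqrt s/K}{\log s}.$$
*The factor $\log s$ can be omitted when $\mu\ge65K\sqrt s$.*

The proof is in Appendix D. Conversely, apply Theorem 2(a) with $\mathcal N=\{0\}$, $R_0=\|\hat x\|_1$, $N=4$ and $\gamma=1/12$. It shows that SWK achieves (14) with $K=50$ using $O((s+\mu\sqrt s)\log(s+\mu))$ reads. For every fixed $K\ge50$, the worst-case number of reads on this class is therefore $s+\mu\sqrt s$, up to logarithmic factors.

## 6 Conclusion

Under a null space property with unknown row weights, residual weighting achieves $\tilde O(s+\sqrt{s\mu^2})$ iterations per halving, whereas sampling that ignores $b$ can need order $s\mu^2$. One column per iteration supplies enough residual information. For stable recovery, the count is optimal up to logarithms among all algorithms that read rows and columns.

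These are complexity results with large constants, and we have not tested SWK numerically. The term $\mu\sqrt s$ in Theorem 4 uses approximately sparse vectors. We leave open the optimal number of reads for exactly sparse vectors, and whether the iteration (2) itself can attain (4).

## Appendix A. Proof of Lemma 2

We omit the epoch index and write $\mathbb E_k$ for expectation given everything before the draws of iteration $k$. Put
$$\hat d=\frac{\hat x-c}{R},\qquad \zeta_i=|h_i-\langle a_i,\hat d\rangle|,\qquad g_k=\operatorname{sign}(x_k),\qquad \Delta_k=\frac{\|x_k\|_1-\|\hat x\|_1}{R}.$$

Since $\|\hat d\|_1\le1$, we have $A\hat d\in[-1,1]^m$. Clipping is nonexpansive and fixes $A\hat d$, so $\zeta_i\le\min\{2,|\xi_i|/R\}$. Thus $\zeta$ is feasible in (9). We also have
$$\langle g_k,d_k-\hat d\rangle\ge\Delta_k\ge-2 .$$
The assumption on $T$ gives $\eta\le2^{-9}$, $12\eta^2T\le L$ and $\beta\le1/100$.

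**Step 1: one row update.** Fix $i$ and $|t|\le1/16$. For $\omega\in\Omega$, let $r=\langle a_i,\omega\rangle-h_i$ and
$$U=\langle ta_i+\eta g_k,\omega-\hat d\rangle=tr+t\big(h_i-\langle a_i,\hat d\rangle\big)+\eta\langle g_k,\omega-\hat d\rangle .$$
Then $|U|\le2|t|+2\eta\le1$, so $e^{-U}\le1-U+U^2$. Moreover,
$$U^2\le3t^2r^2+3t^2\zeta_i^2+12\eta^2\le3t^2r^2+|t|\zeta_i+12\eta^2 .$$
Averaging over $\omega\sim\pi_{x_k^*}$ and using (7), we obtain
$$e^{D(x_k^*-ta_i-\eta g_k)-D(x_k^*)}\le1-\big(t\tilde r_{k,i}-3t^2V_{k,i}-2|t|\zeta_i\big)-\eta\Delta_k+12\eta^2, \tag{15}$$
where $\tilde r_{k,i}=\mathbb E_kr_{k,i}$ and $V_{k,i}=\mathbb E_kr_{k,i}^2$.

**Step 2: a joint potential.** Let
$$\Psi_k=\sum_{(i,t)\in\mathcal I}q_k(i,t),\qquad \Gamma_k=\frac1{\Psi_k}\sum_{(i,t)\in\mathcal I}q_k(i,t)\,\mathbb E_kG_k(i,t).$$
By (8),
$$\mathbb E_k[\Psi_{k+1}/\Psi_k]=1+\Gamma_k\le e^{\Gamma_k}.$$
Now average (15) over $(i_k,t_k)$. By (9), replacing $\zeta$ by $u_k$ can only increase the averaged right-hand side. Hence
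$$\mathbb E_k\,e^{D(x_{k+1}^*)-D(x_k^*)}\le\exp\big(-\Gamma_k-\eta\Delta_k+12\eta^2\big).$$

Given the past, $\Psi_{k+1}$ depends only on $\omega_k$, and $x_{k+1}^*$ depends only on $(i_k,t_k)$. These draws are independent, so the two bounds multiply and $\Gamma_k$ cancels. Therefore
$$Z_k=\Psi_k\exp\Big(D(x_k^*)+\sum_{j<k}(\eta\Delta_j-12\eta^2)\Big)$$
is a nonnegative supermartingale with $Z_0=2n|\mathcal I|$.

By Markov's inequality, $Z_T\le e^L$ with probability at least $1-\gamma/2$. Since $D\ge0$, on this event
$$\log\Psi_T+\eta\sum_{k<T}\Delta_k\le2L. \tag{16}$$
The pair $(1,0)$ keeps weight one, so $\Psi_T\ge1$. Thus
$$\frac1T\sum_{k<T}\Delta_k\le\frac{2L}{\eta T}=\frac1{16\alpha},$$
and convexity of the norm gives (10). Using $\Delta_k\ge-2$ in (16) instead gives
$$\log\Psi_T\le2L+2\eta T\le66\alpha L. \tag{17}$$

**Step 3: a bound for each row.** Fix $(i,t)\in\mathcal I$ and write $G_k=G_k(i,t)$. Since $G_k\ge-1/2$, we have $(1+G_k)^{-1}\le1-G_k+2G_k^2$. It follows that
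$$q_k(i,t)^{-1}\exp\Big(\sum_{j<k}\mathbb E_j[G_j-2G_j^2]\Big)$$
is a nonnegative supermartingale starting at one.

With probability at least $1-\gamma/2$, all $|\mathcal I|$ of these are at most $e^L$ at time $T$. We work from now on where both this event and (16) hold. Since $q_T(i,t)\le\Psi_T$, inequality (17) gives
$$\frac1T\sum_{k<T}\mathbb E_k[G_k-2G_k^2]\le\beta\qquad\text{for all }(i,t)\in\mathcal I. \tag{18}$$

Put $a=tr_{k,i}\in[-\frac18,\frac18]$ and $f=|t|u_{k,i}\in[0,\frac18]$. Then $G_k=a-3a^2-2f$, so
$$G_k^2\le2(11/8)^2a^2+8f^2\le4a^2+f,\qquad G_k-2G_k^2\ge a-11a^2-4f .$$
Let $\bar d$, $\bar r$, $\bar u$ and $V_i$ be the averages over $k<T$ of $d_k$, $\tilde r_k$, $u_k$ and $V_{k,i}$. Then $\bar r=A\bar d-h$ and $V_i\le4$. Applying (18) with both signs of $t$, we get
$$|\bar r_i|\le4\bar u_i+11tV_i+\beta/t\qquad\text{for all positive }t\in\Theta .$$

Choose the largest positive $t\in\Theta$ with $11t^2V_i\le\beta$. It exists, because the smallest positive element satisfies $11t^2V_i\le44/(256T)\le\beta$. There are two cases.

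- If $t=1/16$, then $11tV_i+\beta/t\le2\beta/t=32\beta$.
- Otherwise $44t^2V_i>\beta$, and $11tV_i+\beta/t\le3\sqrt{11\beta V_i}\le10\sqrt{\beta V_i}$.

Hence, for every $i$,
$$|\bar r_i|\le4\bar u_i+10\sqrt{\beta V_i}+32\beta . \tag{19}$$

**Step 4: the unknown weights.** Nothing so far depends on $w$. Let $w$ be $\mu$-admissible. Feasibility in (9) gives $\|\zeta\|_w\le\nu_w/R$ and $\|\bar u\|_w\le\nu_w/R$. For every $\omega\in\Omega$,
$$\|A\omega-h\|_w\le\|A(\omega-\hat d)\|_w+\|\zeta\|_w\le2+\nu_w/R,$$
so $\sum_iw_iV_i\le(2+\nu_w/R)^2$. Taking the weighted norm in (19) yields
$$\|A(\bar d-\hat d)\|_w\le\|\bar r\|_w+\|\zeta\|_w\le\frac{5\nu_w}{R}+10\sqrt\beta\Big(2+\frac{\nu_w}{R}\Big)+32\mu\beta .$$
Since $10\sqrt\beta\le1$, multiplying by $R$ proves (11). ∎

## Appendix B. Proofs of Theorems 1 and 2

Theorem 1 is the case $\mathcal E=0$ of Theorem 2(a), so it suffices to prove Theorem 2.

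Condition (12) implies $T\ge2^{14}\alpha^2L$, $20\kappa\sqrt\beta\le1/32$ and $32\kappa\mu\beta\le1/32$. With probability at least $1-N\gamma$, the conclusion of Lemma 2 holds in every epoch that starts with $\|c_l-\hat x\|_1\le R_l$. We work on this event. In such an epoch, (10), (11) and Lemma 1 give
$$\kappa\|A(\bar x_l-\hat x)\|_w\le\frac{R_l}{16}+6\kappa\nu_w,\qquad \|\bar x_l-\hat x\|_1\le\frac{R_l}8+2\alpha\sigma_s(\hat x)+6\kappa\nu_w . \tag{20}$$

The vector $c_{l+1}$ is a best $s$-sparse approximation of $\bar x_l$. Therefore
$$\|c_{l+1}-\bar x_l\|_1\le\|H_s\hat x-\bar x_l\|_1\le\sigma_s(\hat x)+\|\bar x_l-\hat x\|_1,$$
and so
$$\|c_{l+1}-\hat x\|_1\le2\|\bar x_l-\hat x\|_1+\sigma_s(\hat x)\le\tfrac12R_{l+1}+\mathcal E . \tag{21}$$

(a) Let $j$ be the first index with $\|c_j-\hat x\|_1>R_j$. If there is none, we are done. Otherwise $j\ge1$, and (21) for $l=j-1$ gives $R_j<2\mathcal E$ and $\|c_j-\hat x\|_1<2\mathcal E$.

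In every epoch, $c_l$ is $s$-sparse and $\|\bar x_l-c_l\|_1\le R_l$. Hence $\|c_{l+1}-c_l\|_1\le2R_l$. For $l\ge j$ we conclude that
$$\|c_l-\hat x\|_1\le2\mathcal E+4R_j\le10\mathcal E .$$

(b) If $R_l\ge2\mathcal E$, then $l$ precedes any such index $j$, so (20) holds. For $v=\bar x_l-\hat x$, it gives $\|v\|_1\le3R_l/8$ and $\kappa\|Av\|_w\le5R_l/16$.

Let $S$ index the $s$ entries of $v$ of largest magnitude. Then $\|v_{S^c}\|_2\le\|v\|_1/\sqrt s$. By (6) and $\tau\le\kappa/(2\sqrt s)$,
$$\|v\|_2\le\frac{2\|v\|_1}{\sqrt s}+\tau\|Av\|_w\le\Big(\frac34+\frac5{32}\Big)\frac{R_l}{\sqrt s}\le\frac{R_l}{\sqrt s}.\qquad∎$$

## Appendix C. Proofs of Theorem 3 and Proposition 1

**Proof of Theorem 3.** By Appendix B, it suffices to prove (10) and (11) for the given $w$. We use the notation of Appendix A, now with $\zeta=0$.

The step in (13) satisfies $|t|\le1/16$ and $3|t|V_{k,i}\le|\tilde r_{k,i}|/2$. Hence
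$$t\tilde r_{k,i}-3t^2V_{k,i}\ge\frac{\tilde r_{k,i}^2}{F_i},\qquad F_i=12V_{k,i}+32|\tilde r_{k,i}| .$$
Admissibility gives $\sum_iw_iF_i\le48+32\mu\|\tilde r_k\|_w$. If $\|\tilde r_k\|_w>0$, the Cauchy–Schwarz inequality yields
$$\sum_{i:\,\tilde r_{k,i}\ne0}\frac{w_i\tilde r_{k,i}^2}{\|\tilde r_k\|_w^2}\cdot\frac{\tilde r_{k,i}^2}{F_i}\ge\frac{\|\tilde r_k\|_w^2}{\sum_iw_iF_i}\ge\psi(\|\tilde r_k\|_w),\qquad \psi(y)=\frac{y^2}{48+32\mu y}.$$
If $\|\tilde r_k\|_w=0$, then both the step and $\psi$ vanish. By (15),
$$\exp\Big(D(x_k^*)+\sum_{j<k}\big(\psi(\|\tilde r_j\|_w)+\eta\Delta_j-12\eta^2\big)\Big)$$
is a supermartingale starting at $2n$.

With probability at least $1-\gamma$, inequality (16) therefore holds with $\sum_k\psi(\|\tilde r_k\|_w)$ in place of $\log\Psi_T$. This sum is nonnegative, so (10) follows as before. As in (17), the sum is at most $\beta T$. The function $\psi$ is convex and increasing on $[0,\infty)$, so $\psi(\|\bar r\|_w)\le\beta$. This gives $\|\bar r\|_w\le\sqrt{48\beta}+32\mu\beta$, which implies (11). ∎

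**Proof of Proposition 1.** (a) Let $A$ be block diagonal with $\mu^2$ Hadamard blocks of order $s$, so that $m=n=s\mu^2$. The weights $w_i=1/s$ are $\mu$-admissible and give $\|Av\|_w=\|v\|_2$.

Some index $i$ is missed with probability at least $1-Q/m$. The $s$-sparse vectors $\hat x=\pm a_i$ have data $b=\pm se_i$. When $i$ is missed, the method sees the same data in both cases, and no output is at distance less than $s$ from both vectors. For one of the signs, the failure probability is thus at least $(1-Q/m)/2$. This forces $Q\ge m/3$.

(b) Let $B=\mu/\sqrt s$, and let $u\in\mathbb R^{B^2}$ have all entries $1/B$. Let $A$ be block diagonal with $s$ copies of the orthogonal matrix
$$\begin{pmatrix}0&u^T\\u&I-uu^T\end{pmatrix},$$
whose rows and columns are indexed by $0,\dots,B^2$. The squared maximum norms of its rows sum to $B^2-2+2B^{-2}\le B^2$. Hence $w\equiv1$ is $\mu$-admissible. Let $\hat x$ equal $e_0$ in each block.

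The iterates of (2) satisfy $x_k^*=A^Ty$, where $y$ has at most $k$ nonzero entries. If $\|x_k-\hat x\|_1\le s/4$, at least $s/2$ blocks have error at most $1/2$. In such a block, $z=A^Ty$ satisfies $z_0\ge\lambda+\frac12\ge|z_j|$ for $j\ge1$. Also
$$z_0=\frac1B\sum_{j\ge1}y_j,\qquad z_j=y_j+\frac{y_0-z_0}{B}.$$

If some $y_j$ with $j\ge1$ vanishes, then $|y_0-z_0|/B\le z_0$, so $|y_i|\le2z_0$ for all $i\ge1$. The formula for $z_0$ then forces at least $B/2$ nonzero entries. If none vanishes, there are $B^2$ nonzero entries. Thus $k\ge sB/4=\mu\sqrt s/4$. ∎

## Appendix D. Proof of Theorem 4

**Case 1: $\mu\ge65K\sqrt s$.** Put $B=\lfloor\mu/\sqrt s\rfloor$ and $M=\lfloor B/(64K)\rfloor$. Then $M\ge1$ and $M\ge\mu/(256K\sqrt s)$.

*Construction.* There are $s$ main unknowns $x_1,\dots,x_s$. To each $x_g$ we attach $2M$ groups, of which $M$ have sign $\varepsilon=1$ and $M$ have sign $\varepsilon=-1$. One of the $2M$ groups is *special*. It is chosen uniformly and independently for each $g$.

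Each group has its own unknowns $y,z_1,\dots,z_{B^2}$. For each $j=1,\dots,B^2$ it has two equations:

| Type of group | First equation | Second equation |
|---|---|---|
| ordinary | $\varepsilon x_g/B+y=1/B$ | $z_j=0$ |
| special | $\varepsilon x_g/B+z_j=1/B$ | $y=0$ |

Let $z$ collect all $n_z=2sMB^2$ unknowns of the last kind. We append the equations $Hz=0$, where $H$ consists of $n_z$ columns of a fixed Hadamard matrix of order $m_H\in[n_z,2n_z)$. All rows have maximum norm one, and $m,n\le sB^3\le\mu^3$.

The system is solved by the vector $\hat x$ in which $x_g$ is the sign $\varepsilon_g^*$ of its special group, $z=0$, and $y=(1-\varepsilon\varepsilon_g^*)/B$ in a group of sign $\varepsilon$. Thus
$$\|\hat x\|_1=s+\frac{2sM}{B},\qquad \sigma_s(\hat x)\le\frac{2sM}{B}\le\frac{s}{32K}.$$
The right-hand side of (14) is therefore less than $s/8$.

*The hidden null space property.* Give weight $1/(2m_H)$ to each row of $H$. Give weight $1/2$ to all first equations of special groups. In every group, also give weight $1/2$ to one equation containing $y$. All other weights are zero.

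Every column then has weighted norm at most one. The total weight is $\frac12(1+sB^2+2sM)\le sB^2\le\mu^2$.

For $v=(x,y,z)$, let $N_1^2/2$, $N_2^2/2$ and $N_3^2/2$ be the contributions of these three sets of rows to $\|Av\|_w^2$. Orthogonality and the triangle inequality give
$$\|z\|_2=N_1,\qquad \|x\|_2\le N_1+N_2,\qquad \|y\|_2\le N_3+\frac{\sqrt{2M}}{B}\|x\|_2\le N_1+N_2+N_3 .$$
Hence $\|v\|_2^2\le6(N_1^2+N_2^2+N_3^2)=12\|Av\|_w^2$, and $\mathrm{HNSP}(s,0,4,\mu)$ follows.

*Counting reads.* The vector $b$, the norm $\|\hat x\|_1$ and all row and column norms are the same in every instance. So are the main columns and the rows of $H$. Any other read belongs to a single group, and its answer depends only on whether that group is special. We say that it *probes* the group.

Let $Q_g$ be the number of distinct groups of $x_g$ that are probed. Call $g$ *wrong* if the output has $x_g\varepsilon_g^*\le0$. Each wrong index contributes at least one to the error. By (14), the expected number of wrong indices is at most
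$$\frac23\cdot\frac s8+\frac s3=\frac{5s}{12}.$$

Fix $g$, the algorithm's random bits, and the special groups of the other main unknowns. Run the algorithm, answering every probe for $g$ as "ordinary", until it stops or has probed all $2M$ groups. Let $P$ be the number of groups probed in this run.

The true run agrees with this one until the special group is probed. Consequently
$$\mathbb P(g\text{ wrong})\ge\frac{M-P}{2M},\qquad \mathbb EQ_g\ge\frac{P(P+1)/2+(2M-P)P}{2M}\ge\frac P2 .$$
Thus $\mathbb P(g\text{ wrong})\ge\frac12-\mathbb EQ_g/M$. We average over what was fixed, sum over $g$, and use $\sum_gQ_g\le Q$. This gives $\frac{5s}{12}\ge\frac s2-\frac QM$, so
$$Q\ge\frac{sM}{12}\ge\frac{\mu\sqrt s}{3072K}.$$
Since $s\le\mu\sqrt s/K$, the claim follows without the logarithm.

**Case 2: $\mu<65K\sqrt s$.** Here $s+\mu\sqrt s/K\le66s$, so it suffices to prove $Q=\Omega(s/\log s)$.

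Let $n=s$ and $m=C_1s$. Let all entries of $A$ and $\hat x$ be independent uniform signs. For a large absolute integer $C_1$, the least singular value of $A$ is at least $\sqrt m/4$ with probability at least $0.9$ (Vershynin, 2018, Theorem 4.6.1). On that event, the weights $w_i=1/m$ give $\mathrm{HNSP}(s,0,4,\mu)$.

The norms given to the algorithm are constants, and $\sigma_s(\hat x)=0$. We can therefore fix its random bits so that $\|x-\hat x\|_1\le s/16$ with probability at least $0.6$. We may assume that it makes exactly $Q\le s/2$ reads.

Fix a sequence of $Q$ reads, with row set $I$ and column set $J$. Also fix a candidate value for $b_I$ in $\{-s,-s+2,\dots,s\}^I$. There are at most $((m+s)(s+1))^Q$ such choices. For each choice, let $x'$ be the output when $b_I$ is replaced by the candidate. Set $x'=0$ if the run does not follow the fixed sequence or gives no output. The true output is one of these vectors.

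Each $x'$ is a function of the rows in $I$, the columns in $J$, and $b_{I^c}$. These are determined by
$$A_{I,:},\qquad A_{:,J},\qquad \hat x_J,\qquad (a_{ij}\hat x_j)_{i\notin I,\,j\notin J},$$
and this collection is independent of $\hat x_{J^c}$.

The bound $\|x'-\hat x\|_1\le s/16$ requires the correct sign on at least three quarters of the $|J^c|\ge s/2$ coordinates in $J^c$. By Hoeffding's inequality, this has probability at most $e^{-|J^c|/8}\le e^{-s/16}$. A union bound gives
$$0.6\le\big((m+s)(s+1)\big)^Qe^{-s/16}.$$
For $s\ge s_0$, this implies $Q=\Omega(s/\log s)$. ∎
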